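# On the Errors of Multilayer Perceptrons: A Short Proof of Baum's Theorem

Claude

*Autonomous unpublished manuscript*

How many of $N$ points in general position in $d$ dimensions can a net with $m$ hidden threshold units be forced to misclassify? The answer is $\max\{0,\lfloor (N-md)/2\rfloor\}$. The upper bound follows from one identity by a short induction. Taking $m=\lceil N/d\rceil$ gives Baum's theorem that this many hidden units compute every dichotomy. The proof needs no partition of the points and no rounding. It also covers odd values of $\lceil N/d\rceil$, where the original construction can use one unit too many.

## 1. INTRODUCTION

The main theorem of Baum (1988) states that one hidden layer of $\lceil N/d\rceil$ threshold units suffices for any dichotomy of $N$ points in general position in $\mathbb R^d$. This paper gives a short proof with exactly that number of units. The idea is to fix the number of units and count the errors, since the resulting statement can be proved by induction.

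The definitions are as follows. Let $\theta(t)=+1$ for $t\ge0$ and $\theta(t)=-1$ for $t<0$. A *unit* is a function $\theta(\ell)$, with $\ell$ affine on $\mathbb R^d$. A *net with $m$ hidden units* is a function $\theta(f)$, where

$$f=a_0+a_1u_1+\cdots+a_mu_m,$$

the $a_i$ are real, and the $u_i$ are units. A *dichotomy* of a finite set $S\subset\mathbb R^d$ is a map $F:S\to\{+1,-1\}$. An *error* of a net is a point of $S$ where it differs from $F$. The set $S$ is in *general position* if any $d+1$ or fewer of its points are affinely independent, that is, if an affine function can be given arbitrary values on them.[^1]

Baum encloses the smaller class, of size $N^+$, in thin slices. Each slice holds up to $d$ points and costs two units, for a total of $2\lceil N^+/d\rceil$. This total is at most $\lceil N/d\rceil$ when the latter is even, but the inequality can fail when it is odd. For $d=2$, $N=6$, and $N^+=3$, the construction uses four units where the theorem promises three. The account of Bubeck *et al.* (2020, Proposition 3) keeps the slices and claims only $N/d+3$ units, in a model without an output threshold.

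The theorem is nevertheless known to be true: Sakurai (1992) showed that $m$ units suffice for $md+1$ points, and sometimes for no more. The work closest in method to this paper comes from the theory of committees of linear inequalities, begun by Ablow and Kaylor (1965). Khachai (1997; see also Mazurov and Khachai, 2004) builds a majority vote by starting with one good halfspace and repairing its errors with pairs of nearly opposite halfspaces. Both the pairs and the choice of the first halfspace in Section 2 are taken from that construction.[^2] Interpolation of the labels on $d$ points of a hyperplane is also used by Bubeck *et al.* (2020, Proposition 4) for rectified linear units.

Section 2 contains the proofs, which use none of the results just cited. Section 3 says what has been simplified.

[^1]: For $N>d$ this is the condition in Baum's footnote 2, which is the one his proof uses. His text also gives a condition of linear independence. For $N\le d$ that condition implies the present one. For larger $N$ it is too weak for the theorem: the points $(i,1)$ in the plane are pairwise linearly independent, but with alternating labels they require $N-1$ units.

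[^2]: I describe the committee construction and Sakurai's statement from memory. I have not been able to consult Sakurai's proof.

## 2. IMPLEMENTING DICHOTOMIES BY COUNTING ERRORS

The following lemma shows what bound to aim for. It adapts Baum's example of alternating labels along a curve, and is needed only to show that Theorem 1 is sharp.

**LEMMA 1.** *For all $N$ and $d$ there is a dichotomy of $N$ points in general position in $\mathbb R^d$ on which every net with $m$ hidden units makes at least $\lfloor (N-md)/2\rfloor$ errors.*

*Proof.* Give the point $x_i=(i,i^2,\ldots,i^d)$ the label $(-1)^i$, for $1\le i\le N$. These points are in general position by polynomial interpolation. The value of a unit at $x_i$ is $\theta(p(i))$ for a polynomial $p$ of degree at most $d$. By adding a small positive constant to $p$, we may assume that no $p(i)$ is zero. Each change of value from $x_i$ to $x_{i+1}$ then gives a root of $p$ in $(i,i+1)$, so a unit changes value at most $d$ times.

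The net therefore has equal outputs on at least $N-1-md$ of the pairs $\{x_i,x_{i+1}\}$. Each such pair contains an error, and each point lies in at most two pairs. Hence there are at least $\lceil (N-1-md)/2\rceil=\lfloor (N-md)/2\rfloor$ errors. Q.E.D.

**THEOREM 1.** *Let $F$ be a dichotomy of a set $S$ of $N$ points in general position in $\mathbb R^d$. For every $m\ge0$, some net with $m$ hidden units makes at most $\max\{0,(N-md)/2\}$ errors. In particular, a net with $\lceil N/d\rceil$ hidden units computes $F$.*

*Proof.* For $m=0$, take the better of the constants $\pm1$. If $N<d$, an affine function interpolates $F$, and one unit makes no errors. So assume $N\ge d$.

Given any set $A$ of $d$ points of $S$, choose an affine function $g$ equal to $F$ on $A$, and a nonzero affine function $h$ vanishing on $A$. By general position $h$ has no other zero in $S$, so we may scale it until $|h|>|g|$ on $S\setminus A$. The units $u=\theta(g+h)$ and $v=\theta(g-h)$ then satisfy

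$$u+v=\begin{cases}2F&\text{on }A,\\ 0&\text{on }S\setminus A.\end{cases}\tag{1}$$

For $m=1$, take any $A$. Both $u$ and $v$ are right on $A$, and exactly one is wrong at each other point. So one of them makes at most $(N-d)/2$ errors.

For $m\ge2$, let $\theta(f)$ be the net with $m-2$ hidden units given by induction. Choose $A$ to contain $d$ of its errors, or all of them if there are fewer, and let $c>\max_S|f|$. By (1), the net $\theta(f+cu+cv)$ is right on $A$ and agrees with $\theta(f)$ on the rest of $S$. The number of errors has thus fallen by $d$ or to zero, as required. Q.E.D.

The number of errors is an integer, so the two bounds meet, and they vanish exactly when $N\le md+1$. This recovers Sakurai's sharp form of the theorem.

**COROLLARY 1.** *The least number of hidden units sufficient for every dichotomy of every set of $N$ points in general position in $\mathbb R^d$ is $\lceil (N-1)/d\rceil$.*

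Further layers cannot reduce the size of the first, because the proof of Lemma 1 uses only that the output is a function of the first hidden layer.

Baum also observes that his output weights need not depend on the dichotomy. The same holds here, since $c=1$ always works in the induction. Indeed, the starting function $f$ is a constant $\pm1$ or a single unit, so $Ff\ge-1$ on $S$. Adding $u+v$ preserves this inequality and makes $Ff\ge1$ on $A$. The resulting net is a majority vote of its hidden units. When $m$ is even, ties go to the starting constant.

## 3. COMPARISON WITH EARLIER CONSTRUCTIONS

Neither the slices nor the committees alone give the stated theorem. The slices use an even number of units, and can miss by one when $\lceil N/d\rceil$ is odd. The committee bound, in the present notation, is

$$2\left\lceil \frac{\lfloor (N-d)/2\rfloor}{d}\right\rceil+1.$$

This is odd, and can miss by one when $\lceil N/d\rceil$ is even. For $d=2$ and $N=4$ it gives three units instead of two. The simplest complete proof that I can assemble from earlier arguments therefore carries out both constructions, each with its own count.

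The proof of Theorem 1 is simpler in three ways.

1. *There is one construction.* The pair (1) repairs any net whatever, including a constant one. Slices are therefore unnecessary, and the two parities differ only in where the induction starts.

2. *There is no partition into groups.* A slice must avoid the opposite class, so a last group of fewer than $d$ points needs a separate choice of hyperplane. The pair (1) does no harm at a point that is already right, whatever its label. Thus $A$ can always have exactly $d$ points, and general position applies directly.

3. *There is no rounding.* The whole count is that $(N-md)/2$ falls by $d$ when $m$ rises by two. The inequality between ceilings, at which the original proof fails, never arises.

The only ingredient absent from Baum's argument is the interpolant $g$. Something of the kind is unavoidable, because for $N=d$ the theorem asserts that one unit realizes every labeling of $d$ points.

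The simplification thus lies in the statement chosen for induction and in the steps it removes. The pair of units is not new, and the comparison does not extend to Sakurai's proof, which I have not seen.

## 4. SUMMARY

For points in general position, two threshold units can be made to vote correctly on any $d$ chosen points and to cancel on all the others. Starting from a constant or from one such unit, each added pair removes $d$ errors, or all that remain. This proves Baum's bound $\lceil N/d\rceil$ for every $N$ and $d$. With Lemma 1 it also gives the exact worst-case number of errors for every size of hidden layer.
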